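# A Weyl law for physics-informed generative modeling of viscous flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models over function spaces are trained on solutions of partial differential equations, yet their minimax theory treats the data as arbitrary members of a smoothness ball. We determine the statistical limits on the solution set itself, for a class of nonlinear parabolic equations that includes the Burgers and Navier–Stokes equations. Consider time-$T$ snapshots of Kolmogorov flow with viscosity $\nu$, whose law has an $\alpha$-Hölder density relative to a simulated ensemble. The minimax Wasserstein error from $n$ samples is $\exp[-(1+\alpha+o(1))\sqrt{2\nu T\log n/\pi}]$. An idealized latent flow model attains this rate from coarse pixel averages and generates only exact solutions. For $\alpha>0$ it beats every model that memorizes. We also find the best error of an autoencoder with $D$ latent variables, $\exp[-(1+o(1))\nu TD/\pi]$, and the minimax squared error of reconstruction at noise level $\sigma$, $(1+o(1))\pi\sigma^2\log(1/\sigma)/(\nu T)$. None of these constants depends on the nonlinearity, the forcing or the amplitude of the flow. The reason, proved in complex time, is that the difference of two solutions cannot move to higher frequencies at leading order.

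## Introduction

Diffusion and flow models are now used to generate functions, and in particular fluid flows [1–3]. The FunDiff framework of Wang et al. [1] encodes each field in a finite-dimensional vector, learns the law of the codes, and applies a decoder that carries the physical constraints. Its experiments on Kolmogorov flow and Burgers' equation indicate that these constraints help, and that coarse or noisy measurements suffice.

The governing equation plays no role in the accompanying theory. That theory gives Wasserstein rates on balls of a reproducing kernel Hilbert space (RKHS) or of a Barron space. Optimal rates on ellipsoids go back to Lei [4] and to Singh and Póczos [5]. For fields in $d$ variables, these rates are a power of $1/\log n$ under Sobolev regularity and $\exp(-c(\log n)^{1/(d+1)})$ under analyticity. The solutions of a nonlinear equation, however, form a thin and curved subset of such a ball. This leaves a basic question unanswered:

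> *How many samples, latent variables and measurements does a generative model need when its data solve a nonlinear physical law?*

We answer all three parts, with exact leading constants, for snapshots of viscous flows at a fixed positive time. Each answer is governed by the eigenvalue counting function of the viscous term. In particular, the exponent $1/(d+1)$ above becomes $2/(d+2)$, even when the forcing is only square integrable.

It is not evident that advection should drop out of the constants. Stirring stretches wave vectors by factors of order one, and this changes the viscous damping exponent at leading order. We show that analyticity in time prevents this effect from accelerating the decay of the difference of two solutions.

## Results

We first describe the model and the estimate on which everything rests. We then treat compression, density estimation and reconstruction, and specialize to the equations studied in [1]. Notation and classical tools are collected in Appendices S1 and S2.

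### Generative models over solution sets

On a real Hilbert space $H$ with norm $\|\cdot\|$, consider
$$u'+Au=F(u),\qquad u(0)=a,$$
and write $S_ta=u(t)$.

**Assumption 1 (Analytic parabolic equation).** The operator $A\ge I$ is self-adjoint, with an orthonormal eigenbasis $e_j$ and eigenvalues $\lambda_1\le\lambda_2\le\cdots$. For some $\kappa,q>0$,
$$N(\lambda):=\#\{j:\lambda_j\le\lambda\}\sim\kappa\lambda^q.$$
For some $\theta\in[1/2,1)$, let $X=D(A^\theta)$ with norm $\|A^\theta\cdot\|$. The map $F:X\to H$ extends holomorphically to the complexified spaces. On each bounded set of complex $u,v\in X$ there is a constant $b$ with
$$\|F(u)-F(v)\|\le b\|A^{1/2}(u-v)\|.$$

**Assumption 2 (Regular initial data).** We fix $T>0$ and a closed ball $U\subset X$ of positive radius. For $a\in U$, the solution exists in $C([0,T];X)$ and satisfies $\|S_ta\|_X\le R$.

For Burgers' equation and the two-dimensional Navier–Stokes equations, both assumptions hold with the $L^2$ norm for every $U$ and $T$. In three dimensions they hold for a small ball around any datum whose solution is regular up to time $T$. Periodic and no-slip boundary conditions, linear drag, and any steady $L^2$ forcing are allowed (Appendix S2).

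The data lie in the compact set
$$K=S_T(U).$$
To speak of densities we need a reference law on $K$. Let $a=\sum_j a_je_j$ have independent Gaussian coordinates with standard deviations at least $cj^{-\beta}$, for some $c,\beta>0$, and suppose $\mathbb P(a\in U)>0$. The random initial conditions in [1] are of this type. Let $\mu$ be the law of $S_Ta$ given $a\in U$.

For $\alpha\ge0$, let $\mathcal P_\alpha$ consist of the probability measures $\rho\,\mu$ with $\|\rho\|_{C^\alpha(H)}\le2$. These are the smooth reweightings of the simulated ensemble. We write $\mathcal P(K)$ for all probability measures on $K$.

### The decay of differences between solutions

For distinct $a,a'\in U$, put $w(t)=S_ta-S_ta'$. Its Dirichlet quotient
$$Q(t)=\frac{\|A^{1/2}w(t)\|^2}{\|w(t)\|^2}$$
measures its mean squared frequency.

**Theorem 1 (No upward transfer at leading order).** *There is a constant $C$, independent of $a$ and $a'$, such that*
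$$Q(t_2)\le Q(t_1)+CQ(t_1)^{3/4}\qquad(0\le t_1\le t_2\le T).\tag{1}$$
*Consequently, for $0\le t\le T$,*
$$tQ(t)-CQ(t)^{3/4}\ \le\ \log\frac{\|w(0)\|}{\|w(t)\|}\ \le\ tQ(0)+CQ(0)^{3/4}.\tag{2}$$

*Proof.* See Appendix S3.1. ∎

The leading terms in (2) are those of the linear equation $w'+Aw=0$. The nonlinearity enters only through $C$.

### Optimal function autoencoders

We say that a linear encoder $\mathcal E:H\to\mathbb R^D$ has *resolution* $\lambda$ if
$$|\mathcal Ew|^2\le\|w\|^2\le|\mathcal Ew|^2+\lambda^{-1}\|A^{1/2}w\|^2\qquad(w\in X).\tag{3}$$
Truncation to $D$ eigenmodes has resolution $\lambda_{D+1}$. Pixel averaging is another example (Methods). The *physics decoder* returns a solution that best fits the code:
$$\mathcal D(z)\in\arg\min_{v\in K}|\mathcal Ev-z|.$$

**Theorem 2 (Exact compression exponent).** *Fix $\eta\in(0,1)$. If $\mathcal E$ has sufficiently large resolution $\lambda$, then for all $u,v\in K$ and $z\in\mathbb R^D$,*
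$$\|u-v\|\le\max\big\{\sqrt{2/\eta}\,|\mathcal E(u-v)|,\ e^{-(1-\eta)T\lambda}\big\},\tag{4}$$
$$\|\mathcal D(z)-u\|\le\sqrt{8/\eta}\,|z-\mathcal Eu|+e^{-(1-\eta)T\lambda}.\tag{5}$$
*Moreover, as $D\to\infty$,*
$$\inf_{\mathcal E',\mathcal D'}\ \sup_{u\in K}\|u-\mathcal D'(\mathcal E'u)\|=\exp\big(-(1+o(1))T\lambda_{D+1}\big).$$
*The infimum is over all continuous, possibly nonlinear, encoders $\mathcal E':K\to\mathbb R^D$ and all decoders $\mathcal D'$.*

*Proof.* See Appendix S3.2. ∎

A learned continuous encoder therefore cannot improve on the exponent of spectral truncation, provided the decoder uses the equation.

### Density estimation over solution sets

Let $J(\varepsilon)$ be the least number of $\varepsilon$-balls centered in $K$ that cover $K$. Let $p(\varepsilon)=\sup_{y\in H}\mu(B(y,\varepsilon))$. Define
$$\mathsf I(L)=\frac{\kappa L^{q+1}}{(q+1)T^q},\qquad \ell_n=\Big(\frac{(q+1)T^q\log n}{\kappa}\Big)^{1/(q+1)},$$
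so that $\mathsf I(\ell_n)=\log n$.

**Theorem 3 (Weyl law for the solution set).** *As $L\to\infty$,*
$$\log J(e^{-L})\ \sim\ -\log p(e^{-L})\ \sim\ \mathsf I(L).$$

*Proof.* See Appendix S3.3. ∎

Now suppose that we observe $n$ independent samples from an unknown law $P$.

**Theorem 4 (Minimax rate at every smoothness).** *For every $\alpha\ge0$,*
$$\inf_{\widehat P}\ \sup_{P\in\mathcal P_\alpha}\mathbb E\,W_1(P,\widehat P)=\exp\big(-(1+\alpha+o(1))\,\ell_n\big).$$
*The formula with $\alpha=0$ also holds for $\mathcal P(K)$. In addition:*

1. *The latent flow model in Methods attains these rates, with any encoder of resolution at least $(1+\alpha)\ell_n/T$ and dimension at most $n$. It sees only the codes of the samples, and all its outputs lie in $K$.*
2. *Uniformly over $P\in\mathcal P_\alpha$ and over probability measures $P'$ with at most $n$ atoms, $W_1(P,P')\ge\exp(-(1+o(1))\ell_n)$.*

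*Proof.* See Appendices S3.4 and S3.5. ∎

This is the counterpart, for flows, of the Euclidean rate $n^{-(\alpha+1)/(2\alpha+d)}$ [6]. By part 2, the optimal model raises the error of memorization to the power $1+\alpha+o(1)$.

### Flow reconstruction from noisy observations

Suppose that a single $u\in K$ is observed in white noise:
$$Y_j=\langle u,e_j\rangle+\sigma\xi_j,\qquad \xi_j\ \text{independent standard Gaussians}.$$

**Theorem 5 (Exact minimax reconstruction risk).** *As $\sigma\to0$,*
$$\inf_{\hat u}\ \sup_{u\in K}\mathbb E\|\hat u-u\|^2\ \sim\ \sigma^2\,N\!\Big(\frac{\log(1/\sigma)}{T}\Big).$$

*Proof.* See Appendix S3.6. ∎

### Kolmogorov flow

On $(0,2\pi)^2$ we have $q=1$ and $\kappa=\pi/\nu$, which gives the three formulas in the abstract. The sample size needed for accuracy $\varepsilon$ satisfies
$$\log n\sim\frac{\pi\log^2(1/\varepsilon)}{2(1+\alpha)^2\nu T}.$$
For Lipschitz densities this is, on the logarithmic scale, the fourth root of the sample size that memorization needs. No finite smoothness makes it polynomial in $1/\varepsilon$.

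By (5), an $m\times m$ image of cell averages determines the velocity field up to an error $\exp(-(1-o(1))\nu Tm^2/4)$. Images with $m\asymp(\log n)^{1/4}$ therefore suffice for optimal generation.

### Burgers' equation

On the unit circle we have $q=1/2$ and $\kappa=1/(\pi\sqrt\nu)$. Hence
$$\ell_n=\big(\tfrac{3\pi}{2}\sqrt{\nu T}\,\log n\big)^{2/3},$$
and the optimal autoencoder error is $\exp(-(1+o(1))\pi^2\nu TD^2)$.

Linear decoders, such as the RKHS decoder of [1], fall far short of this. Let $U$ be centered at zero. For a small $c>0$, the set $K$ contains all translates of the Cole–Hopf solution $-2\nu\,\partial_x\log(1+c\cos2\pi x)$. Its $j$-th Fourier amplitude is proportional to $\varrho^j$ for some $\varrho\in(0,1)$. The covariance of a uniformly random translate thus has eigenvalues proportional to $\varrho^{2j}$. Every affine space of dimension $D$ therefore has worst-case error at least $e^{-CD}$ on $K$.

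**Related work.** The link between covering numbers and Wasserstein rates is known [4, 5], as is the gain from smooth densities in finite dimensions [6]. Bardos and Tartar [7] proved the bound $Q(t_2)\le e^{C(t_2-t_1)}Q(t_1)$. Rowan [8] showed that such exponential growth does occur for advection–diffusion with a bounded time-dependent drift. Time analyticity and the squeezing property of Navier–Stokes flows are classical [9]. Squeezing, or Kukavica's logarithmic estimate [10], gives Lipschitz graphs within $e^{-c\lambda_D}$ of the attractor, with a constant $c$ that is not sharp [11].

With these classical estimates, our counting arguments would give only orders of magnitude, with unmatched constants in the exponents. The exact constants come from (1), which to our knowledge is new. Its proof is in the spirit of the convexity methods of Agmon and Nirenberg [12]. The antipodal argument for widths is from [13], and Theorem 5 is a nonlinear analogue of Pinsker's theorem [14]. Konen and Nickl [15] obtain efficient inference for two-dimensional flows in a different model, with observations spread over a time interval.

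## Discussion

Compression, generation and reconstruction of a viscous flow are governed by one count. At accuracy $e^{-L}$, the solution set has $N(L/T)$ degrees of freedom, whatever the nonlinearity. Exploiting this count can require a nonlinear decoder. This supports the design choice in [1] of placing the physics in the decoder.

The results have three limitations.

- They are asymptotic for fixed $\nu$, $T$ and $U$. Our error terms deteriorate quickly with the Reynolds number, so the formulas are not predictions at the sample sizes used in [1].
- They concern snapshots at one positive time. Fields that include $t=0$, and the stationary regime, are not covered.
- The estimators know the equation, and the estimator for $\mathcal P_\alpha$ also knows $\mu$. They solve their optimization problems exactly. We do not analyze network approximation or training cost.

## Methods

**Encoder.** Any encoder satisfying (3) may be used. For pixel data on $(0,2\pi)^d$, split the domain into $m^d$ cubes of side $h=2\pi/m$. Let $\mathcal Ew$ list the cell averages of $w$, multiplied by $h^{d/2}$. The Poincaré inequality on each cube gives
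$$0\le\|w\|^2-|\mathcal Ew|^2\le(h/\pi)^2\|\nabla w\|^2.$$
For $A=I-\nu\Delta$, this encoder has resolution $\nu m^2/4$.

**Decoder.** We take a Borel selection of the physics decoder, which exists because $K$ is compact.

**Training.** We first form a pilot law $\widetilde P$ on $K$. For the class $\mathcal P(K)$ it is the empirical measure. For $\mathcal P_\alpha$ it is the local polynomial reweighting of $\mu$ built in Appendix S3.4. In both cases $\mathcal E_\sharp\widetilde P$ depends only on the observed codes. We then take the exact minimizer of the rectified flow loss for the paths
$$z_\tau=(1-\tau)\,\mathcal Eu+\tau\xi,\qquad u\sim\widetilde P,\quad \xi\sim\mathcal N(0,I_D).$$

**Inference.** We integrate the flow from $\tau=1$ to $\tau=1/n$ and decode. The velocity is Lipschitz on this interval, so the flow reproduces the law of $z_\tau$ [16]. By (5), the law $\widehat P$ of the output satisfies
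$$W_1(\widehat P,\widetilde P)\le\sqrt{8/\eta}\;\frac{R+\sqrt D}{n}+e^{-(1-\eta)T\lambda}.\tag{6}$$

## S1 Notations

The closed balls $B(y,r)$ and the distance $W_1$ refer to the norm of $H$. The map $\Pi_D$ is the orthogonal projection onto $\mathrm{span}(e_1,\dots,e_D)$.

For $\alpha=0$, $\|\rho\|_{C^\alpha}$ is the supremum norm of a Borel function. For $\alpha>0$, let $k=\lceil\alpha\rceil-1$. Then $\|\rho\|_{C^\alpha}$ is the maximum of the supremum norms of the Fréchet derivatives of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder seminorm of the $k$-th derivative.

Constants $c,C$ may depend on the equation, $T$, $U$, $\mu$, $\alpha$ and $\eta$. In each asymptotic argument, $\eta\in(0,1/2)$ is fixed first and sent to zero last.

## S2 Preliminaries

### Classical tools

- **Borsuk–Ulam.** A continuous map from the sphere $S^D$ to $\mathbb R^D$ identifies two antipodal points.
- **Blichfeldt.** If no two points of a measurable set in $\mathbb R^k$ differ by a nonzero vector of a lattice, its volume is at most the covolume of that lattice.
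- **Kirszbraun.** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
- **Bernstein.** A polynomial $f$ of degree $m$ satisfies $|f'(0)|\le m\sup_{[-1,1]}|f|$.
- **Lifting of rays** [17]. Let $f$ be a smooth map from a ball of radius $r$ about $x_0\in\mathbb R^k$ to $\mathbb R^k$. If all singular values of $Df$ are at least $s$, then $f$ has a smooth right inverse on the open ball of radius $rs$ about $f(x_0)$.
- **Van Trees** [18]. Give a scalar parameter of a smooth Gaussian model the squared-cosine prior on an interval of half-length $h$. If the Fisher information is at most $I$, every estimator has Bayes squared error at least $(I+\pi^2/h^2)^{-1}$.

### Verification of the assumptions

For Navier–Stokes, let $\Omega$ be a torus or a smooth bounded domain of dimension $d\in\{2,3\}$. Let $H$ be the solenoidal $L^2$ space and $\mathsf P$ the Leray projection. With forcing $f$ and drag coefficient $c_0$, set
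$$A=I-\nu\mathsf P\Delta,\qquad F(u)=\mathsf Pf+(1-c_0)u-\mathsf P(u\cdot\nabla u).$$
The eigenvalue asymptotics hold with $q=d/2$ and $\kappa=(d-1)\omega_d|\Omega|(2\pi)^{-d}\nu^{-d/2}$, where $\omega_d$ is the volume of the unit ball. This follows from lattice point counting on the torus, and from [19] on domains.

Take $\theta=7/8$, so that $X\subset H^{7/4}\subset L^\infty\cap W^{1,3}$. The map $F$ is a continuous polynomial. For $w=u-v$,
$$\|u\cdot\nabla u-v\cdot\nabla v\|\le\|u\|_{L^\infty}\|\nabla w\|+\|w\|_{L^6}\|\nabla v\|_{L^3}.$$
This proves Assumption 1. The same argument applies to Burgers' equation, with $A=I-\nu\partial_x^2$ and $F(u)=u-uu_x$.

For $d\le2$, the standard energy estimates bound $\|A^{1/2}u\|$ on $[0,T]$, uniformly over $U$ [20]. Then $\|F(u)\|\le C(1+\|u\|_X)$, and the singular Gronwall lemma [21] gives Assumption 2. For $d=3$, Assumption 2 holds near a regular solution by continuous dependence [21].

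### Solutions in complex time

**Lemma S1.** *There is $r>0$ with the following property. Let $\Delta=\{t+is:|s|<2t,\ t<2r\}$ and $\Sigma=[0,T]+\Delta$. Every solution starting in $U$ extends to a holomorphic map $\Sigma\to D(A)$ that solves the equation and satisfies $\|u\|_X\le R+2$. The extension is continuous in $X$ at $0$. Also, $S_T$ is bounded and holomorphic on a complex $X$-neighborhood of the center of $U$.*

*Proof.* This is the standard contraction argument. For complex $a$ with $\|a\|_X<R+1$, consider the map
$$u\mapsto e^{-zA}a+z\int_0^1e^{-(1-\tau)zA}F(u(\tau z))\,d\tau$$
on holomorphic functions $u:\Delta\to X$ bounded by $R+2$. We have $\|A^\theta e^{-zA}\|\le(\mathrm{Re}\,z)^{-\theta}$ and $|z|\le3\,\mathrm{Re}\,z$. The integral term therefore has norm and Lipschitz constant $O(r^{1-\theta})$. For small $r$ there is a unique fixed point. It is holomorphic in $a$, tends to $a$ at the vertex, and equals the solution on the real axis.

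Restart this construction at every $t\in[0,T]$. The pieces agree on overlaps by the identity theorem. The relation $A^{-1}u'+u=A^{-1}F(u)$ extends from the real axis, so $Au=F(u)-u'$ is holomorphic. Composing finitely many short-time maps proves the last claim. ∎

From now on, $b$ is the constant of Assumption 1 for the ball of radius $R+2$.

**Lemma S2.** *The difference $w$ of two solutions with distinct initial data in $U$ has no zero in $\Sigma$. At $z=t+is\in\Sigma$, the functions $g=-\log\|w\|$ and $Q=\|A^{1/2}w\|^2/\|w\|^2\ge1$ satisfy:*

- *(a)* $|g_t-Q|\le b\sqrt Q$;
- *(b)* $|g_s|\le b\sqrt Q$;
- *(c)* $g_{tt}+g_{ss}\le0$;
- *(d) the derivative of $Q$ in any direction $e^{i\vartheta}$ with $|\vartheta|\le\pi/4$ is at most $b^2Q$.*

*Proof.* We have $w'=-Aw+h$ with $\|h\|\le b\|A^{1/2}w\|$. Hence
$$\partial_t\|w\|^2\le\tfrac12b^2\|w\|^2.\tag{S1}$$
A zero of $w$ would thus propagate along a horizontal segment. The identity theorem would give $w\equiv0$, contradicting $w(0)\ne0$.

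Since $\langle Aw,w\rangle$ is real,
$$g_t=Q-\frac{\mathrm{Re}\langle h,w\rangle}{\|w\|^2},\qquad g_s=-\frac{\mathrm{Re}\langle ih,w\rangle}{\|w\|^2}.$$
This proves (a) and (b). Item (c) holds because the logarithm of the norm of a holomorphic function is subharmonic.

For (d), put $v=(A-Q)w$. The directional derivative equals
$$\frac{2\,\mathrm{Re}\langle e^{i\vartheta}w',v\rangle}{\|w\|^2}\le\frac{-2\cos\vartheta\,\|v\|^2+2\|h\|\|v\|}{\|w\|^2}\le\frac{b^2Q}{2\cos\vartheta}\le b^2Q.\qquad∎$$

The ball $U$ is compact in $H$, and (S1) shows that $S_T$ is Lipschitz on it. Hence $K$ is compact.

## S3 Theoretical proofs

### S3.1 Proof of Theorem 1

The function $g$ is superharmonic, and it varies much less in imaginary time than in real time. We show that this makes it almost concave in real time.

Translate time so that $t_1=0$. Put $\lambda=Q(0)$ and $\delta=r\lambda^{-1/4}\le r$. If $t_2\le2\delta$, then (d) gives $Q(t_2)\le e^{2b^2\delta}\lambda\le\lambda+C\lambda^{3/4}$. We may therefore assume $t_2>2\delta$.

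**Step 1: A rough bound.** Consider the rectangle $\delta\le t\le t_2$, $|s|\le\delta$. Each of its points is reached from $0$ by following the real axis to $t-|s|$ and then a diagonal segment in $\Sigma$. By (d), $Q\le C\lambda$ on the rectangle. By (a) and (b),
$$|g_t-Q|+|g_s|\le C\sqrt\lambda\tag{S2}$$
there.

**Step 2: Averaging over imaginary time.** Let $G(t)=\frac1{2\delta}\int_{-\delta}^{\delta}g(t+is)\,ds$. By (S2) and (c), on $[\delta,t_2]$ we have
$$|G(t)-g(t)|\le C\delta\sqrt\lambda,\qquad G''(t)\le-\frac{g_s(t+i\delta)-g_s(t-i\delta)}{2\delta}\le C\lambda^{3/4}.$$
The second bound gives
$$G(t_2)-G(t_2-\delta)\le G(2\delta)-G(\delta)+C\delta\lambda^{3/4}.$$

**Step 3: Return to the real axis.** Replace $G$ by $g$, divide by $\delta$ and use (S2). This gives
$$\frac1\delta\int_{t_2-\delta}^{t_2}Q\,dt\le\frac1\delta\int_\delta^{2\delta}Q\,dt+C\lambda^{3/4}.$$
By (d), the left side is at least $e^{-b^2\delta}Q(t_2)$, and the average on the right is at most $e^{2b^2\delta}\lambda$. Since $\delta\lambda=r\lambda^{3/4}$, this proves (1).

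**Step 4: Integration.** In the original time variable, the middle term of (2) equals $\int_0^tg_t(\tau)\,d\tau$. The upper bound follows from (a) and (1).

For the lower bound, let $\tau\le t$. If $Q(\tau)\le Q(t)$, then (1) and (a) give $g_t(\tau)\ge Q(t)-CQ(t)^{3/4}$. If $Q(\tau)>Q(t)$, then
$$g_t(\tau)\ge Q(\tau)-b\sqrt{Q(\tau)}\ge Q(t)-b\sqrt{Q(t)}-b^2/4,$$
which implies the same bound. Integrating over $\tau$ proves (2). ∎

### S3.2 Proof of Theorem 2

**Step 1: Upper bounds.** For $u\ne v$, write $u-v=w(T)$. If $Q(T)\le(1-\eta/2)\lambda$, then (3) gives $|\mathcal Ew(T)|^2\ge(\eta/2)\|w(T)\|^2$. Otherwise, the left half of (2) and $\|w(0)\|\le2R$ give $\|w(T)\|\le e^{-(1-\eta)T\lambda}$ for large $\lambda$. This proves (4).

The definition of $\mathcal D$ gives $|\mathcal E\mathcal D(z)-\mathcal Eu|\le2|z-\mathcal Eu|$, so (5) follows from (4). Spectral truncation then gives the upper bound on the infimum.

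**Step 2: Lower bound.** Let $U$ have center $a_0$ and radius $r_0$. Apply Borsuk–Ulam to $x\mapsto\mathcal E'S_T(a_0+x)$ on the sphere $\{x\in\Pi_{D+1}H:\|x\|_X=r_0\}$. For some $x$, the two snapshots $S_T(a_0\pm x)$ have the same code.

For this pair, $Q(0)\le\lambda_{D+1}$ and $\|w(0)\|\ge2r_0/\lambda_{D+1}$. By the right half of (2), any decoder errs on one of the two snapshots by at least
$$r_0\lambda_{D+1}^{-1}\exp\big(-T\lambda_{D+1}-C\lambda_{D+1}^{3/4}\big).\qquad∎$$

### S3.3 Proof of Theorem 3

Since $J(\varepsilon)p(\varepsilon)\ge1$, it suffices to bound both $J$ and $p$ from above. We will use
$$\sum_j(L-T\lambda_j)_+=\int_0^LN(s/T)\,ds\sim\mathsf I(L).$$

**Step 1: Covering one scale at a time.** Let $D(L)=N(L/((1-\eta)T))$, and apply (4) to truncation at $D(L)$ modes. For large $L$, points of $K$ more than $e^{-L}$ apart have codes more than $\sqrt{\eta/2}\,e^{-L}$ apart.

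Take a maximal set of such points in $K\cap B(y,e^{M-L})$ and compare volumes in code space. This shows that $K\cap B(y,e^{M-L})$ is covered by at most
$$\big(1+2\sqrt{2/\eta}\,e^M\big)^{D(L)}\le e^{(1+\eta)MD(L)}$$
balls of radius $e^{-L}$ centered in $K$. Here $M$ is a large constant depending on $\eta$. Iterating over $L=iM$ gives
$$\log J(e^{-mM})\le C+(1+\eta)M\sum_{i\le m}D(iM)\sim\frac{1+\eta}{(1-\eta)^q}\,\mathsf I(mM).$$
Since $J$ is monotone and $\eta$ is arbitrary, $\log J(e^{-L})\le(1+o(1))\mathsf I(L)$.

**Step 2: A lattice that the flow cannot collapse.** Put $L'=(1-\eta)L$, $k=N(L'/T)$ and $\delta_j=e^{T\lambda_j-L'}$. Let $\Gamma=\bigoplus_{j\le k}\delta_j\mathbb Z\,e_j$.

Suppose that $a,a'\in U$ differ by a nonzero element of $\Gamma$, whose last nonzero coordinate has index $j$. Then $\|a-a'\|\ge\delta_j$ and $Q(0)\le\lambda_j$. By (2), for large $L$,
$$\|S_Ta-S_Ta'\|\ge\delta_j\,e^{-T\lambda_j-C\lambda_j^{3/4}}\ge e^{-L'-CL^{3/4}}>2e^{-L}.$$

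**Step 3: Small balls.** Fix $y\in H$ and the coordinates $a_j$ with $j>k$. Consider the set of $(a_1,\dots,a_k)$ for which $a\in U$ and $S_Ta\in B(y,e^{-L})$. By Step 2 and Blichfeldt's principle, its volume is at most
$$\prod_{j\le k}\delta_j=\exp\big(-(1+o(1))\mathsf I(L')\big).$$
The Gaussian density of these $k$ coordinates is at most $e^{Ck\log k}$, and $k\log k=o(\mathsf I(L))$. Integrate over the other coordinates, divide by $\mathbb P(a\in U)$, and let $\eta\to0$. This gives $-\log p(e^{-L})\ge(1-o(1))\mathsf I(L)$. ∎

### S3.4 Upper bound: Proof of Theorem 4

Put $\varepsilon=e^{-(1-\eta)\ell_n}$, so that $\varepsilon=n^{-o(1)}$. By Theorem 3, for large $n$ we can partition $K$ into at most $n^{1-\eta}$ Borel cells $K_i\subset B(y_i,\varepsilon)$ with $y_i\in K$. The right side of (6) is $O(\varepsilon^{1+\alpha})$. It therefore suffices to prove $\mathbb E\,W_1(P,\widetilde P)=O(\varepsilon^{1+\alpha})$.

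For $\mathcal P(K)$, move the mass of both $P$ and the empirical measure to the centers $y_i$. This gives $\mathbb E\,W_1(P,\widetilde P)\le2\varepsilon+Rn^{-\eta/2}$, as required. Now let $P=\rho\mu\in\mathcal P_\alpha$.

**Step 1: Local polynomials of the code.** For $u\in K$, put $\tilde u=\mathcal D(\mathcal Eu)$. By (5), $\|\tilde u-u\|\le\varepsilon^{1+\alpha}$. Choose $m=\varepsilon^{-O(1)}$ with $R\lambda_{m+1}^{-1/2}\le\varepsilon^{1+\alpha}$. Then $\bar u=\Pi_m\tilde u$ satisfies $\|\bar u-\tilde u\|\le\varepsilon^{1+\alpha}$.

Let $V\subset L^2(\mu)$ be spanned by the functions $u\mapsto\mathbf 1_{K_i}(\tilde u)f(\bar u)$, where $f$ is a polynomial of degree at most $\alpha$ in $m$ variables. These functions depend only on the code of $u$, and
$$\dim V\le n^{1-\eta}(m+1)^\alpha=n^{1-\eta+o(1)}.$$

Let $\Pi_V$ be the orthogonal projection onto $V$. For every 1-Lipschitz $\phi$,
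$$\|\phi-\Pi_V\phi\|_{L^2(\mu)}\le2\varepsilon,\qquad\|\rho-\Pi_V\rho\|_{L^2(\mu)}\le C\varepsilon^\alpha.$$
For the first bound, approximate $\phi(u)$ by $\phi(y_i)$ when $\tilde u\in K_i$. The second is trivial for $\alpha=0$. For $\alpha>0$, replace $\rho(u)$ by $\rho(\bar u)$, and then by its Taylor polynomial at $y_i$. Each replacement costs $O(\varepsilon^\alpha)$.

**Step 2: The pilot law.** Let $(\psi_j)$ be an orthonormal basis of $V$. From the samples $u_1,\dots,u_n$, form
$$\hat\rho=\sum_j\Big(\frac1n\sum_{i=1}^n\psi_j(u_i)\Big)\psi_j.$$
Since $\rho\le2$, we have $\mathbb E\|\hat\rho-\Pi_V\rho\|^2_{L^2(\mu)}\le2\dim V/n$. For 1-Lipschitz $\phi$ with $\phi(0)=0$, orthogonality gives
$$\Big|\int\phi\,(\hat\rho-\rho)\,d\mu\Big|\le R\|\hat\rho-\Pi_V\rho\|_{L^2(\mu)}+\|\phi-\Pi_V\phi\|_{L^2(\mu)}\|\rho-\Pi_V\rho\|_{L^2(\mu)}.$$
The supremum over such $\phi$ defines a distance between signed measures that extends $W_1$. In this distance, $\hat\rho\mu$ is within $O(\varepsilon^{1+\alpha})$ of $P$ in expectation.

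Since $K$ is compact, $\mathcal P_\alpha$ has a finite $\varepsilon^{1+\alpha}$-net in $W_1$. Let $\widetilde P$ be the element of this net nearest to $\hat\rho\mu$. The triangle inequality gives $\mathbb E\,W_1(P,\widetilde P)=O(\varepsilon^{1+\alpha})$. ∎

### S3.5 Lower bound: Proof of Theorem 4

Put $L=(1+\eta)\ell_n$ and $\varepsilon=e^{-L}$. By Theorem 3, $p(\varepsilon)\le n^{-1-\eta}$ for large $n$. Any $n$ balls of radius $\varepsilon$ thus have total $P$-mass at most $2n^{-\eta}$. Hence $W_1(P,P')\ge\varepsilon(1-2n^{-\eta})$ whenever $P'$ has at most $n$ atoms. This proves part 2. We turn to the minimax bound.

**Step 1: Smooth bumps in latent space.** Let $\mathcal E$ be truncation at $D=N(2L/T)$ modes. Tile $\mathbb R^D$ with cubes of side $h=\varepsilon/(2\sqrt D)$. By (4), with $1/2$ in place of $\eta$, the preimage in $K$ of each cube has diameter at most $\varepsilon$. Each cube therefore has $\mathcal E_\sharp\mu$-mass at most $n^{-1-\eta}$.

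Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le C_jD^j$, equal to one on $[\frac1{4D},1-\frac1{4D}]$. On cube $i$, take the rescaled tensor product of $\chi$, and let $\phi_i$ be its composition with $\mathcal E$. Each partial derivative of order $j$ is at most $C_j(D/h)^j$. Hence the $j$-th derivative of $\phi_i$ has norm at most $C_j\Lambda^j$, where
$$\Lambda=D^{3/2}/h=e^{(1+o(1))L}.$$

Let $m_i=\int\phi_i^2\,d\mu$. Averaged over shifts of the tiling, $\sum_im_i\ge(1-\frac1{2D})^D\ge\frac12$. Fix a shift with $\sum_im_i\ge1/2$. Split the finitely many cubes that meet $\mathcal E(K)$ into two groups, each of mass at most $2/3$. One group, $I$, satisfies $\sum_{i\in I}m_i\ge1/4$.

**Step 2: A hypercube of densities.** For $\omega\in\{0,1\}^I$, put
$$f_\omega=\sum_{i\in I}\omega_i\phi_i,\qquad P_\omega=\Big[1+c\Lambda^{-\alpha}\Big(f_\omega-\int f_\omega\,d\mu\Big)\Big]\mu.$$
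The bumps have disjoint supports, so $\|f_\omega\|_{C^\alpha}\le C\Lambda^\alpha$. For small $c$, every $P_\omega$ lies in $\mathcal P_\alpha$.

The function $f=f_\omega-f_{\omega'}$ is $C\Lambda$-Lipschitz and vanishes on a set of $\mu$-mass at least $1/3$. By Cauchy–Schwarz, $\mathrm{Var}_\mu f\ge\frac13\int f^2d\mu$. Using $f$ as a test function gives
$$W_1(P_\omega,P_{\omega'})\ge c\Lambda^{-1-\alpha}\sum_{i:\,\omega_i\ne\omega_i'}m_i.$$

**Step 3: Assouad's argument.** Changing one $\omega_i$ changes $P_\omega$ by at most $n^{-1-\eta}$ in total variation. It therefore changes the law of the sample by at most $n^{-\eta}\le1/2$.

Given an estimator $\widehat P$, let $\hat\omega$ minimize $W_1(\widehat P,P_{\hat\omega})$. Then $W_1(\widehat P,P_\omega)\ge\frac12W_1(P_{\hat\omega},P_\omega)$. Under the uniform prior on $\omega$, each $\hat\omega_i$ is wrong with probability at least $1/4$. The minimax risk is thus at least $c\Lambda^{-1-\alpha}$. Letting $\eta\to0$ proves the lower bound for $\mathcal P_\alpha$, and hence also for $\mathcal P(K)\supset\mathcal P_0$. ∎

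### S3.6 Proof of Theorem 5

Put $L=\log(1/\sigma)$.

**Step 1: Truncation is almost an isometry.** Let $D=N((1+2\eta)L/T)$, and suppose $\|w(T)\|>\sigma$. By (S1), $\|w(t)\|\ge c\sigma$ on $[0,T]$. For small $\sigma$, the left half of (2) then gives
$$Q(t)+b\sqrt{Q(t)}\le(1+\eta)L/T\qquad\text{for }T/(1+\eta/2)\le t\le T.$$
On this interval, the fraction $\gamma=\|(I-\Pi_D)w\|^2/\|w\|^2\le1$ satisfies
$$\gamma'\le-2(\lambda_{D+1}-g_t)\gamma+2b\sqrt Q\le-(2\eta L/T)\gamma+C\sqrt L.$$
Hence $\gamma(T)=O(L^{-1/2})$. It follows that $\|w(T)\|\le(1+o(1))\|\Pi_Dw(T)\|$, uniformly over such $w$.

**Step 2: Upper bound.** Take a maximal subset of $K$ whose points are more than $\sigma$ apart. On this set, $\Pi_D$ has a $(1+o(1))$-Lipschitz inverse. Extend the inverse by Kirszbraun's theorem and apply it to $(Y_1,\dots,Y_D)$. Every $u\in K$ is within $\sigma$ of the set, so
$$\|\hat u-u\|\le(1+o(1))\,\sigma\big(|(\xi_1,\dots,\xi_D)|+2\big).$$
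The risk is at most $(1+o(1))\sigma^2D$.

For the lower bound, we find a nearly flat piece of $K$ of almost the same dimension.

**Step 3: A submanifold of $K$.** Let $k=N((1-2\eta)L/T)$, and let $a_0$ be the center of $U$. For a small constant $c$, define
$$\Phi(x)=S_T\Big(a_0+c\lambda_k^{-1}\sum_{j\le k}x_je_j\Big).$$
By Lemma S1, $\Phi$ is holomorphic on $\{x\in\mathbb C^k:|x|<4\}$ and bounded there independently of $k$. It maps real points into $K$. Apply the right half of (2) with $Q(0)\le\lambda_k$. For small $\sigma$, it shows that all singular values of the differential of $\Phi$ at real points are at least $\sigma^{1-\eta}$.

Put $M=kL$. The tangent $k$-vector $\Xi=\partial_1\Phi\wedge\dots\wedge\partial_k\Phi$ satisfies $\|\Xi(0)\|\ge e^{-M}$. By Cauchy's estimate, $\|\Xi\|\le C^k\le e^M$ for complex $|x|\le3$.

**Step 4: A point where the tangent plane turns slowly.** Let $\zeta(x)=\Xi(x)\exp(-9M\sum_jx_j^2)$. Let $x_0$ maximize $\|\zeta\|$ on the real ball $|x|\le2$. The bounds on $\Xi$ force $|x_0|^2\le2/9$. Rescale $\zeta$ so that $\|\zeta(x_0)\|=1$. Then $\|\zeta\|\le1$ on that real ball, and $\|\zeta\|\le e^{CM}$ for complex $|x|\le3$.

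Fix a real $x$ with $|x|\le1$, a real unit vector $v$, and a real unit $k$-vector $\Theta$. The function $z\mapsto\langle\zeta(x+zv),\Theta\rangle$ is bounded by $1$ on $[-1,1]$ and by $e^{CM}$ on $|z|\le2$. A Taylor polynomial of degree $O(M)$ therefore approximates it within $1$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero is $O(M)$. Thus
$$\|\zeta(x)-\zeta(x_0)\|\le CM|x-x_0|\qquad(x\text{ real},\ |x|\le1).$$

For $|x-x_0|\le M^{-2}$, the cosine of the angle between $\zeta(x)$ and $\zeta(x_0)$ is therefore at least $1-\eta$. This cosine is the product of the cosines of the principal angles between the two tangent planes. Let $V$ be the tangent plane at $x_0$ and $\Pi_V$ the orthogonal projection onto it. Every tangent vector $v$ at such a point $x$ then satisfies $\|\Pi_Vv\|\ge(1-\eta)\|v\|$.

**Step 5: Lower bound.** Apply the lifting of rays to $\Pi_V\Phi$ on $|x-x_0|\le M^{-2}$. We obtain a smooth family $u_y\in K$, indexed by a ball in $V$ of radius $\varrho=\sigma^{1-\eta}/(2M^2)$. In orthonormal coordinates on $V$,
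$$\Pi_Vu_y=y,\qquad\|\partial_{y_j}u_y\|\le(1-\eta)^{-1}.$$
The Fisher information for each $y_j$ is thus at most $(1-\eta)^{-2}\sigma^{-2}$.

Give the $y_j$ independent squared-cosine priors on intervals of half-length $h=\varrho/(2\sqrt k)$ about the center of the ball. Since $k$ and $M$ are polynomial in $L$, we have $h^{-2}=o(\sigma^{-2})$. Apply van Trees' inequality to each coordinate, conditionally on the others. For any estimator, the Bayes risk satisfies
$$\mathbb E\|\hat u-u_y\|^2\ge\mathbb E|\Pi_V\hat u-y|^2\ge\big((1-\eta)^2-o(1)\big)\,\sigma^2k.$$
Finally, $k/N(L/T)\to(1-2\eta)^q$ and $D/N(L/T)\to(1+2\eta)^q$. Letting $\eta\to0$ completes the proof. ∎
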